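# A short proof of posterior convergence for discretized log Gaussian Cox processes with compactly supported hyper priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beneš, Bodlák, Møller and Waagepetersen showed that posterior expectations for a discretized log Gaussian Cox process tend to the exact ones as the grid is refined. They assume a continuous stationary Gaussian field, a compactly supported hyper prior density, a Riemann integrable intensity, a population intensity and covariates which are bounded and continuous at the data points, and a Gaussian growth bound on the function being averaged. Their proof rests on the tail behaviour of the supremum of the field. We replace the supremum by a finite sum whose mean is the same for every grid. The passage to the limit then needs only one univariate normal integral and Fatou's lemma. The growth bound must be read with an absolute value, and an example shows that the statement is false otherwise.

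*Keywords:* discretization, Fatou's lemma, posterior expectation, spatial point process.

## 1 Introduction

A Bayesian analysis of a spatial point pattern seeks the conditional distribution of an unobserved intensity given the observed points. For a log Gaussian Cox process (LGCP; Møller *et al.*, 1998) the likelihood contains the integral of an exponentiated Gaussian field, and computations are usually done on a grid. One then wants to know that fine grids give nearly the right answer.

In their study of tick-borne encephalitis, Beneš *et al.* (2002, Theorem 1) establish this for compactly supported hyper priors, under regularity and growth conditions recalled in Section 4.1. The purpose of this note is to give an elementary proof of their theorem.

The difficulty is to interchange a limit and an expectation. A bound which serves all grids at once involves the field at infinitely many locations. For any one grid, however, a bound involving a fixed finite number of locations suffices. These locations move with the grid, but the field has the same marginal distribution everywhere. If the bound is a *sum* with one term per location, its mean therefore does not depend on the grid, and this is enough for Fatou's lemma.

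Earlier work is reviewed in Section 2, and Section 3 specifies the exact and discretized models. The proof is in Section 4. The Appendix deals with the reading of the original hypotheses.

## 2 Background and previous results

Beneš *et al.* (2002) apply dominated convergence with a majorant built from the supremum of the field. To integrate the majorant they quote the logarithmic tail asymptotics for Gaussian suprema (Adler, 1981) and integrate by parts. They also need the resulting expectation to be continuous in the covariance parameters, and leave out the verification.

The closest later work is Waagepetersen (2004), which also proves convergence of posterior expectations for discretized LGCPs. The present author recalls that it works with uniform integrability, so no priority is claimed for doing without a common majorant. Its text was not available for this note, and the comparison in Section 4.2 is with that method in general.

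Simpson *et al.* (2016) obtain rates of convergence in Hellinger distance for fixed parameters under smoothness assumptions, and Bolin *et al.* (2025) obtain rates on metric graphs. Hildeman *et al.* (2018) treat level set Cox processes using Hölder's inequality and Fernique's theorem. Latz (2020) derives continuity of general posteriors in the data from a common integrable majorant.

The use of Fatou's lemma with a varying majorant is classical, and is due to Young (1911) and Pratt (1960). What this note adds is the choice of majorant.

## 3 Exact and discretized models

### 3.1 Prior and likelihood

Let $S\subseteq W=[0,b[^2$ be a Borel region and write $|\cdot|$ for area. As is usual for a domain of Riemann integration, the boundary of $S$ has area zero. The data $x$ consist of points $\xi_1,\dots,\xi_m\in S$. The population intensity $\hat\rho:W\to[0,\infty[$ and the covariate vector $d:S\to\mathbb R^q$ are Borel functions.

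The parameter $\theta=(\beta,\sigma,\alpha)$ has a probability density $p$ on $\mathbb R^{q+2}$, and $\Theta_0=\{\theta:p(\theta)>0\}$. Given $\theta$, the field $Y$ is a zero-mean stationary Gaussian process on $\mathbb R^2$ with almost surely continuous paths, variance $\sigma^2>0$ and correlation parameter $\alpha$. Both $E$ and "almost surely" refer to the joint prior of $(Y,\theta)$, while $E_\theta$ is conditional on $\theta$. The intensity and the likelihood are

$$\Lambda(s)=\hat\rho(s)\exp\big(\beta^{\mathsf T}d(s)+Y(s)\big),\qquad L=\exp\Big(|S|-\int_S\Lambda(s)\,\mathrm ds\Big)\prod_{j=1}^m\Lambda(\xi_j).\tag{1}$$

For the posterior to exist we need $EL>0$, that is, $\hat\rho(\xi_j)>0$ for all $j$. This is understood throughout.

### 3.2 Discretization

Divide $W$ into $M^2$ equal half-open squares. For $s\in S$, let $s^M$ be the centre of the square containing $s$, and let $d^M(s)$ be the average of $d$ over the part of that square lying in $S$. If this part has area zero, any value taken by $d$ on it may be used. Set

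$$\Lambda^M(s)=\hat\rho(s^M)\exp\big(\beta^{\mathsf T}d^M(s)+Y(s^M)\big),\qquad L^M=\exp\Big(|S|-\int_S\Lambda^M(s)\,\mathrm ds\Big)\prod_{j=1}^m\Lambda^M(\xi_j).\tag{2}$$

Collecting terms square by square shows that $L^M$ is the approximate likelihood (9) of Beneš *et al.* (2002). A centre $s^M$ can fall outside $S$. For this reason $\hat\rho$ is defined on $W$, and its boundedness and continuity refer to $W$.

### 3.3 Posterior expectations

Fix $s_1,\dots,s_n\in S$ with $n\ge1$, and a Borel function $h:\mathbb R^n\times\Theta_0\to\mathbb R$. Put $H=h(Y(s_1),\dots,Y(s_n),\theta)$. The exact and approximate posterior expectations of $H$ are

$$E[HL]/EL\qquad\text{and}\qquad E[HL^M]/EL^M.$$

Conditioning on $(Y(s_1),\dots,Y(s_n),\theta)$ identifies these ratios with the integrals of $h$ against the posterior densities (7) and (10) of Beneš *et al.* (2002).

## 4 Results and discussion

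### 4.1 Convergence of posterior expectations

The conditions are as follows.

- **(A)** $\Lambda$ is almost surely Riemann integrable on $S$, and $\hat\rho$ and $d$ are bounded and continuous at $\xi_1,\dots,\xi_m$.
- **(B)** $\Theta_0$ is compact.
- **(C)** $|h(y_1,\dots,y_n,\theta)|\le k(\theta)\exp\big(\max_i y_i^2/(2\psi^2)\big)$, where $\tau^2:=\sup_{\Theta_0}\sigma^2<\psi^2<\infty$ and $k$ is a Borel function with $Ek(\theta)<\infty$.

We first record the pathwise convergence of the likelihood. Beneš *et al.* (2002) assert this in one sentence. We give the details because the covariates are averaged, so that the integral in (2) is not quite a Riemann sum for $\Lambda$.

**Lemma 1.** *Under (A), $L^M\to L$ almost surely.*

*Proof.* Call $s\in S$ *regular* if $\hat\rho$ is continuous at $s$ and either $\hat\rho(s)=0$ or $d$ is continuous at $s$. For fixed $\beta$ and a continuous path $Y$, the functions $\Lambda^M$ are uniformly bounded and converge to $\Lambda$ at each regular point. The data points are regular. By bounded convergence it suffices to show that almost every point of $S$ is regular.

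Let $f_\beta=\hat\rho\exp(\beta^{\mathsf T}d)=\Lambda e^{-Y}$. A Riemann integrable function is continuous almost everywhere, so $f_\beta$ has this property for prior-almost every $\beta$. As $\beta$ has a density, these values of $\beta$ do not all lie in a hyperplane. Choose affinely independent $\gamma_0,\dots,\gamma_q$ among them.

Almost every $s\in S$ is an interior point at which $f_{\gamma_0},\dots,f_{\gamma_q}$ are all continuous, and every such point is regular. If $\hat\rho(s)=0$, this follows from $0\le\hat\rho\le\text{const}\cdot f_{\gamma_0}$ on $S$. Otherwise the $f_{\gamma_l}$ are positive near $s$, and

$$(\gamma_l-\gamma_0)^{\mathsf T}d=\log(f_{\gamma_l}/f_{\gamma_0}),\qquad l=1,\dots,q,$$

are continuous at $s$. Hence so are $d$ and $\hat\rho=f_{\gamma_0}\exp(-\gamma_0^{\mathsf T}d)$. $\square$

**Theorem 1** (Beneš *et al.*, 2002). *In the setting of Section 3, conditions (A)–(C) imply*

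$$\lim_{M\to\infty}\frac{E[HL^M]}{EL^M}=\frac{E[HL]}{EL}.$$

*Proof.* Put

$$w=(1+k(\theta))\exp\big(\max_iY(s_i)^2/(2\psi^2)\big),\qquad \varphi(y)=\exp\big(m|y|+y^2/(2\psi^2)\big).$$

The integral in (2) is non-negative and $\hat\rho$, $d$ and $\beta$ are bounded. Thus $L^M\le c\exp\big(\sum_jY(\xi_j^M)\big)$ with a constant $c$ depending only on these bounds, $m$ and $|S|$. If $z$ is the largest of the $n+m$ numbers $|Y(s_i)|$ and $|Y(\xi_j^M)|$, then

$$wL^M\le c(1+k(\theta))\varphi(z)\le G^M:=c(1+k(\theta))\Big(\sum_{i=1}^n\varphi(Y(s_i))+\sum_{j=1}^m\varphi(Y(\xi_j^M))\Big).\tag{3}$$

Likewise $wL\le G$, where $G$ has $\xi_j$ in place of $\xi_j^M$. By continuity of the paths, $G^M\to G$ almost surely.

Given $\theta$, each value of $Y$ is $N(0,\sigma^2)$, so all terms of $G^M$ and $G$ have the same mean:

$$EG^M=EG=c(n+m)E\big[(1+k(\theta))\varphi(Y(s_1))\big].\tag{4}$$

This is finite, because $Ek(\theta)<\infty$ and $\sigma\le\tau<\psi$ gives

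$$E_\theta\varphi(Y(s_1))\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(m\tau|u|-\Big(1-\frac{\tau^2}{\psi^2}\Big)\frac{u^2}2\Big)\mathrm du<\infty.$$

The variables $G^M+G-w|L^M-L|$ are non-negative, and by Lemma 1 they tend to $2G$ almost surely. Fatou's lemma and (4) give

$$2EG\le 2EG-\limsup_{M\to\infty}E\big[w|L^M-L|\big],$$

so that

$$E\big[w|L^M-L|\big]\to0.\tag{5}$$

Since $|H|\le w$ and $1\le w$, we get $E[HL^M]\to E[HL]$ and $EL^M\to EL>0$. $\square$

**Remark:** By (5), $E|L^M/EL^M-L/EL|\to0$. Taking $h=k=0$, we see that under (A) and (B) the approximate posterior of the whole pair $(Y,\theta)$ converges in total variation.

### 4.2 Discussion

Pathwise convergence is the starting point of both the original proof and this one. After that, (3) and (4) take the place of the tail theorem for Gaussian suprema, the integration by parts, and the continuity argument in $(\sigma,\alpha)$.

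The supremum can also be avoided by proving uniform integrability. The standard way is to choose an exponent $r>1$ adapted to $\psi/\tau$, bound the $r$th moments of $HL^M$, for example by Hölder's inequality, and apply Vitali's theorem. The factor $k(\theta)$ then needs separate care, since it has only a first moment. The equality (4) makes these steps unnecessary.

No joint distribution of two values of the field was used. Theorem 1 therefore holds for any almost surely continuous field whose one-point distributions given $\theta$ are $N(0,\sigma^2)$. The argument gives no rate of convergence. Like the original theorem, it does not cover the improper hyper priors with unbounded support used in the data analysis of Beneš *et al.* (2002).

## Appendix: On the original hypotheses

Nothing below is needed for the proofs in Section 4.

**The absolute value in (C).** Beneš *et al.* (2002) print the growth bound for $h$ rather than $|h|$. Their appeal to dominated convergence requires the two-sided bound, and the one-sided statement is false, as we now show.

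Take $S=W=[0,1[^2$, $\hat\rho=1$, constant $d$, and covariance $\sigma^2\exp(-\|s-t\|/\alpha)$. Let $p$ be uniform on a compact box on which $\sigma,\alpha>0$. Let $m=n=1$ and $s_1=\xi_1=\xi$, where $\xi$ has irrational coordinates, so that $\xi^M\ne\xi$ for all $M$. With $g_\sigma$ the $N(0,\sigma^2)$ density, set

$$h(y,\theta)=-\frac{1(y<0)\,e^{-y}}{(1+y^2)\,g_\sigma(y)}.$$

Then $h\le0$, so the one-sided bound holds. Since $L\le ce^{Y(\xi)}$, we have $E[|H|L]\le c\int_{-\infty}^0(1+y^2)^{-1}\mathrm dy<\infty$.

Given $\theta$, write $Y(s)=r(s)Y(\xi)+V(s)$, where $r(s)=\exp(-\|s-\xi\|/\alpha)$ and $V$ is independent of $Y(\xi)$. Let $L^M_V>0$ be the likelihood (2) with $V$ in place of $Y$. When $Y(\xi)<0$ we have $Y\le V$, and hence $L^M\ge\exp\big(r(\xi^M)Y(\xi)\big)L_V^M$. As $r(\xi^M)<1$,

$$E_\theta\big[|H|L^M\big]\ge E_\theta\big[L^M_V\big]\int_{-\infty}^0\frac{\exp\big((r(\xi^M)-1)y\big)}{1+y^2}\,\mathrm dy=\infty.$$

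Thus every approximate posterior expectation equals $-\infty$, while the exact one is finite.

**Improper hyper priors.** Beneš *et al.* (2002) admit an improper $p$ provided $\int E_\theta[L]\,p(\theta)\,\mathrm d\theta<\infty$. Under (A) and (B) this adds no cases. By Jensen's inequality,

$$\log E_\theta L\ge E_\theta\log L=|S|-e^{\sigma^2/2}\int_Sf_\beta(s)\,\mathrm ds+\sum_{j=1}^m\log f_\beta(\xi_j),$$

which is bounded below on $\Theta_0$. Hence $p$ is integrable, and normalizing it changes neither posterior.

**The boundary of $S$.** Values of $\hat\rho$ outside $S$ enter $L^M$ but not $L$, so a convention about them is unavoidable. Section 3 allows any bounded extension which is continuous at the data points. One may instead extend $\hat\rho$ and $d$ by zero and understand Riemann integrability on $S$ as that of the extended $\Lambda$ on $W$. No assumption on the area of the boundary is then needed: in the proof of Lemma 1, regard $f_\beta$ as a function on $W$ and drop the word "interior".
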